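# Averaging the Cutoff: Greedy Updates with Gaussian Noise for Differentially Private Set Union

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy set union mechanism of Carvalho, Wang, and Gondara lets each user fill items in a preferred order up to a cutoff $\Gamma$. It needs no sampling, but it forgoes the advantage of Gaussian noise, under which a user can spend total weight $\sqrt k$ on $k$ items. We ask whether the obstacle is the greedy order or the use of a single cutoff, and show that it is the single cutoff. At a fixed cutoff, the $k$-item greedy update has $\ell_2$ sensitivity $\Theta(\sqrt\Gamma\,k^{1/4})$ for $\Gamma\le\sqrt k$. Averaging the histogram over the cutoff lowers the sensitivity to $1$, and every item keeps at least half its weight. The averaging theorem holds in every $\ell_p$ norm for a broad class of updates, and it repairs the recently invalidated Gaussian $\ell_1$-descent policy. We then give a mechanism without sampling whose weights dominate, on every item of every dataset, both the capped weighted Gaussian histogram and a quarter of the non-private greedy histogram.

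## 1 Introduction

Extracting a vocabulary or listing the keys of a table means publishing items that belong to individual users. Differential privacy (Dwork et al. 2006) limits what such a list reveals. Two datasets are *neighbors* if one is the other plus one user. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbors $D,D'$ and all events $O$,

$$\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta .$$

### 1.1 Differentially Private Set Union

**Problem 1** (DPSU; Gopi et al. 2020). *User $i$ holds a finite set $W_i$ from an unbounded universe. Output as many items of $\cup_iW_i$ as possible, and no others, subject to $(\varepsilon,\delta)$-DP.*

Most mechanisms build a histogram, add noise, and output the items above a threshold $\rho$. In GW (Carvalho, Wang, and Gondara 2022), each user ranks their items by local or public frequency. The user then spends total weight $1$ raising these items, in order, to a cutoff $\Gamma$. Saturated items cost nothing, so the lists can have any length.

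A footnote of that paper notes that its argument fails in the $\ell_2$ norm, which Gaussian noise requires. One could add Gaussian noise to the histogram of GW, since $\ell_2\le\ell_1$, but nothing would be gained. The gain would come from giving $1/\sqrt k$ to each of the first $k$ unsaturated items. We ask whether the items saturated by that process can be released at the usual Gaussian noise level.

### 1.2 Contributions

**Averaging the cutoff:** We isolate two monotonicity properties of greedy updates. For all updates with these properties and $\ell_p$ budget $1$, the histogram averaged over the cutoff has $\ell_p$ sensitivity at most $1$ (Theorem 1). There is no dependence on the number of users or the lengths of their lists.

**Greedy updates with Gaussian noise:** Our mechanism AG uses the same noise as the weighted Gaussian mechanism (Theorem 2). Up to the cutoff, it never gives an item less weight than that baseline. It also gives full weight to every item that the non-private greedy process saturates at four times the cutoff (Theorem 3). Its threshold equals the baseline's for large $k$ (Theorem 4).

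**The cost of a fixed cutoff:** Without averaging, both the greedy update and Gaussian $\ell_1$-descent have sensitivity $\Theta(\sqrt\Gamma\,k^{1/4})$ (Theorem 5). Averaging therefore replaces a polynomial loss by a constant.

**Separation:** On explicit datasets, AG brings $\Omega(n\sqrt k/\Gamma)$ items to full weight, where $n$ is the number of users. GW has only total weight $n$. The standard one-round Gaussian mechanisms give almost no weight to almost all of these items, however their contribution bound is tuned (Theorem 6).

Section 2 covers earlier work. Section 3 develops the mechanism, Section 4 adds public data, and Section 5 proves the comparisons.

## 2 Related Work

`COUNT` (Korolova et al. 2009), `WEIGHTED` and `POLICY` (Gopi et al. 2020) first reduce each set to at most $\Delta_0$ items. Gaussian `COUNT` gives each retained item $1/\sqrt{\Delta_0}$, and Gaussian `WEIGHTED` gives each of $t$ retained items $1/\sqrt t$. `POLICY` introduced the cutoff, together with privacy proofs based on contractive updates. Its $\ell_2$-descent update adds weight in proportion to each item's gap to the cutoff.

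A second Gaussian policy, $\ell_1$-descent (Gopi et al. 2021), raises all unsaturated items equally until the $\ell_2$ budget is spent. Kulkarni (2026) refuted its privacy analysis with a three-item example, and reports that $\ell_2$-descent is essentially the best contractive policy. Our approach does not require any update to be contractive in $\ell_2$.

DP-SIPS (Swanberg, Desfontaines, and Haney 2023) repeats `WEIGHTED` on the items not yet released. MAD (Chen et al. 2025) reroutes excess weight and provably dominates `WEIGHTED` up to a cutoff. We adopt that dominance requirement and add a guarantee relative to the whole greedy process. Dick, Joseph, and Raman (2026) bound the missing mass of `WEIGHTED`, and Harrison and Manurangsi (2026) study optimal release rules under Rényi DP.

| Mechanism | Lists cut to $\Delta_0$ | Follows item order | Total weight per user |
|---|---|---|---|
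| Gaussian `COUNT`, `WEIGHTED`, `POLICY`, MAD | Yes | No | up to $\sqrt{\Delta_0}$ |
| GW | No | Yes | up to $1$ |
| **AG (this work)** | **No** | **Yes** | **up to $\sqrt k$** |

*Table 1: Features of earlier mechanisms and of AG.*

Several of our tools are classical. Our two conditions on updates are the *persistence* and *size monotonicity* of Alkan and Gale (2003). That monotonicity yields $\ell_1$ contraction goes back to Crandall and Tartar (1980), and is used in the analyses of Laplace `POLICY` and GW. Passing from the functions $(x-t)_+$ to convex functions is standard in majorization theory. Kasiviswanathan et al. (2013) randomize a degree cutoff to control sensitivity in node-private graph analysis. The step we believe to be new is Lemma 3(iii), which compares adding a user with lowering the cutoff, together with its use in Theorem 1.

We use the following calibration. Let $\Phi$ be the standard normal distribution function, and choose $\sigma$ with

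$$\Phi\big(\tfrac1{2\sigma}-\varepsilon\sigma\big)-e^\varepsilon\Phi\big(-\tfrac1{2\sigma}-\varepsilon\sigma\big)\le\delta/2 .$$

Adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$ sensitivity at most $1$ is then $(\varepsilon,\delta/2)$-DP (Balle and Wang 2018). For $\Delta_0=k$, the threshold of Gaussian `WEIGHTED`, `POLICY` and MAD is

$$\rho_W=\max_{t\in\{1,\dots,k\}}\theta(1/\sqrt t),\qquad \theta(z)=z+\sigma\,\Phi^{-1}\big((1-\delta/2)^{z^2}\big).\tag{1}$$

## 3 Main Algorithms

As in previous work, users are processed in a fixed global order. Each nonempty $W_i$ is a list, ranked using only user $i$'s data and public information. Vectors are indexed by a finite set containing all items of the datasets under discussion. Inequalities, minima and $(\cdot)_+=\max(\cdot,0)$ act coordinatewise, and a scalar also denotes a constant vector.

It is convenient to track the *gap* $g\ge0$, which is the cutoff minus the histogram. A user's *update* is a map $v$ with $0\le v(g)\le g$ that reads and changes only that user's items. It replaces $g$ by $Tg=g-v(g)$.

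Starting from the constant gap $\gamma$ and applying all updates gives a final gap $G^\gamma$ and a histogram $H^\gamma=\gamma-G^\gamma$. We set $G^\gamma=0$ for $\gamma\le0$.

**Definition 1.** An update is *regular* if $g'\le g$ implies

- **(R1)** $v(g')\ge\min(v(g),g')$, and
- **(R2)** $\|v(g')\|_1\le\|v(g)\|_1$.

In words, when gaps shrink, each item either receives as much as before or is filled, and total spending does not grow.

### 3.1 Wide Greedy Update

Fix an integer width $k\ge1$. For a list $W$, let

$$b=1/\sqrt{\min(|W|,k)},\qquad c_b(x)=\max(bx,x^2).$$

The user's *baseline* $\beta$ equals $b$ on the first $\min(|W|,k)$ items and $0$ elsewhere.

> **Algorithm 1: WGU, the wide greedy update**
>
> **Input:** list $W$, width $k$, gap $g$. **Output:** $v(g)$, supported on $W$.
>
> 1. If $\sum_{u\in W}\min(g_u,b)\ge1/b$, spend total weight $1/b$ in list order:
> $$v_u=\min\Big(g_u,\ b,\ \big(1/b-\textstyle\sum_{u'\text{ before }u}\min(g_{u'},b)\big)_+\Big).$$
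> 2. Otherwise set $v_u=\min(g_u,\lambda)$, for the largest $\lambda\in[b,1]$ with $\sum_{u\in W}c_b(\min(g_u,\lambda))\le1$.

Branch 2 concentrates the budget when few unsaturated items remain. For $k=1$, WGU is exactly the update of GW. Gaussian $\ell_1$-descent is the rule that always takes branch 2, with $b=0$.

**Lemma 1.** *WGU and $\ell_1$-descent are regular and satisfy $\sum_uc_b(v_u(g))\le1$. In particular $\|v(g)\|_2\le1$. WGU also satisfies $v(g)\ge\min(\beta,g)$.*

*Proof.* The budget bound holds by construction. The predecessors of a baseline item use at most $1/b-b$ in branch 1, and $\lambda\ge b$ in branch 2. This gives the last claim.

For (R1), let $g'\le g$. If both gaps use branch 1, the third term of the minimum is at least as large for $g'$. If both use branch 2, then $\lambda'\ge\lambda$. Otherwise $g$ uses branch 1 and $g'$ uses branch 2, so $v(g')\ge\min(g',b)\ge\min(g',v(g))$ on $W$.

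For (R2), we show that $v(g)$ maximizes $\|y\|_1$ over the vectors $y$ on $W$ with $0\le y\le g$ and $\sum_uc_b(y_u)\le1$. This suffices because the feasible set grows with $g$.

In branch 1, every feasible $y$ has $\|y\|_1\le1/b=\|v\|_1$. In branch 2, either $v=g$ on $W$, which is clearly optimal, or the budget is tight. In the latter case let $s>0$ be a subgradient of $c_b$ at $\lambda$. Each $v_u$ minimizes the convex function $c_b(x)-sx$ on $[0,g_u]$. Hence

$$s(\|y\|_1-\|v\|_1)\le\textstyle\sum_uc_b(y_u)-\sum_uc_b(v_u)\le0.\qquad\square$$

### 3.2 Averaging the Cutoff

At a fixed cutoff, later users can funnel the $k$ small contributions of an extra user onto a few items. However, adding a user who gives each item at most $b$ shrinks the gaps no more than lowering the cutoff by $b$. The effects of such steps telescope, so a given item cannot be strongly affected at many cutoffs. The next two lemmas make this precise.

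**Lemma 2.** *Let $T$ be a composition of regular updates, and let $g,g',y\ge0$.*

*(a) If $g'\le(g-y)_+$, then $Tg'\le(Tg-y)_+$. In particular, $T$ is monotone.*

*(b) $\|(Tg-Tg')_+\|_1\le\|(g-g')_+\|_1$.*

*Proof.* Both statements are preserved by composition, so consider a single update. In (a) we have $g'\le g$, and (R1) gives

$$Tg'\le(g'-v(g))_+\le(g-y-v(g))_+=(Tg-y)_+ .$$

For (b), let $m=\min(g,g')$. Monotonicity gives $(Tg-Tg')_+\le Tg-Tm$. The right side sums to $\|g-m\|_1-\|v(g)\|_1+\|v(m)\|_1$, which is at most $\|(g-g')_+\|_1$ by (R2). $\square$

From now on, $D'$ is $D$ plus one user $x$, and primes refer to $D'$. Let $v^\gamma$ be the weight added by $x$ in the run with cutoff $\gamma$.

**Lemma 3.** *Suppose all updates are regular. For all $\gamma,t\ge0$:*

*(i) $G'^{\gamma}\le G^\gamma$. If $x$ uses WGU with baseline $\beta$, then $G'^{\gamma}\le(G^\gamma-\beta)_+$.*

*(ii) $G^{\gamma-t}\le(G^\gamma-t)_+$.*

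*(iii) $\|(G^{\gamma-t}-G'^{\gamma})_+\|_1\le\|(v^\gamma-t)_+\|_1$.*

*Proof.* Let $P^\gamma$ be the gap just before the position of $x$, and let $T$ compose the later updates. Then $G^\gamma=TP^\gamma$ and $G'^{\gamma}=T(P^\gamma-v^\gamma)$.

Part (i) follows from Lemma 2(a), with $y=0$ or, by Lemma 1, with $y=\beta$. Part (ii) is Lemma 2(a) with $y=t$, applied to the whole run.

The same argument, applied to the users before $x$, gives $P^{\gamma-t}\le(P^\gamma-t)_+$. Since $P^\gamma-v^\gamma\ge0$, it follows that

$$\big(P^{\gamma-t}-(P^\gamma-v^\gamma)\big)_+\le(v^\gamma-t)_+ .$$

Lemma 2(b) now gives (iii). $\square$

By (ii), gaps are monotone in the cutoff, so the integrals below exist. Part (ii) also gives

$$H^\gamma\ge\min(\gamma,H^{R})\ge(\gamma/R)\,H^{R}\qquad\text{for }0<\gamma\le R.\tag{2}$$

**Theorem 1.** *Let $1\le p\le\infty$. Suppose each user has a regular update with $\|v(g)\|_p\le1$ for all $g$. Then*

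$$\bar H=\frac1\Gamma\int_0^\Gamma H^\gamma\,d\gamma$$

*has $\ell_p$ sensitivity at most $1$, and $\bar H\ge H^\Gamma/2$.*

*Proof.* The lower bound is the average of (2). For the sensitivity, let $d=\bar H'-\bar H\ge0$ and fix $t\ge0$. We have

$$G^\gamma-G'^{\gamma}\le(G^\gamma-G^{\gamma-t})+(G^{\gamma-t}-G'^{\gamma})_+ .\tag{3}$$

The first term telescopes:

$$\frac1\Gamma\int_0^\Gamma(G^\gamma-G^{\gamma-t})\,d\gamma=\frac1\Gamma\int_{\Gamma-t}^\Gamma G^\gamma\,d\gamma\le t .$$

Averaging (3) and applying Lemma 3(iii) therefore gives

$$\sum_u(d_u-t)_+\le\frac1\Gamma\int_0^\Gamma\sum_u(v^\gamma_u-t)_+\,d\gamma .\tag{4}$$

Take $t=0$ for $p=1$, and $t=1$ for $p=\infty$. For other $p$, use $z^p=p(p-1)\int_0^\infty(z-t)_+\,t^{p-2}\,dt$. Integrating (4) against this weight gives $\|d\|_p^p\le\frac1\Gamma\int_0^\Gamma\|v^\gamma\|_p^p\,d\gamma\le1$. $\square$

**Corollary 1.** *Sample at most $k$ items per user and compute $\bar H$ for $\ell_1$-descent. Adding $\mathcal N(0,\sigma^2)$ to each sampled item and thresholding at $\rho_W$ is $(\varepsilon,\delta)$-DP.*

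*Proof.* Chen et al. (2025, Theorem 3.3) prove this conclusion for any weighting with two properties. Its $\ell_2$ sensitivity must be at most $1$. When the added user has exactly $t$ items held by no one else, each must get weight at most $1/\sqrt t$. Theorem 1 gives the first property. The second follows because those $t$ items receive equal weights in every run. $\square$

Finitely many runs give nearly the same bound. For the cutoffs $\eta,2\eta,\dots,\Gamma$, inequality (4) holds whenever $t$ is a multiple of $\eta$. The piecewise linear interpolant of $z^2$ on this grid is a nonnegative combination of the corresponding functions $(z-t)_+$, and it lies between $z^2$ and $z^2+\eta z$. So the squared $\ell_2$ sensitivity of either rule is at most $1+\eta\sqrt k$. The mechanism below has no discretization loss.

### 3.3 Putting All Together: AG

Plain averaging can lower the weight of an item that `WEIGHTED` already serves well. Our mechanism **AG**, for **A**veraged **G**reedy, avoids this by treating the average as a bonus on top of the baseline. Let $B=\sum_i\beta_i$ be the `WEIGHTED` histogram of the users' first $k$ items. Put $w=1/\sqrt k$ and

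$$\rho=\max\{\theta(w),\ \theta(1+w/3)\}.\tag{5}$$

> **Algorithm 2: AG**
>
> **Input:** dataset $D$, width $k$, cutoff $\Gamma\ge1$, parameters $\varepsilon,\delta$.
>
> 1. Let $N=\lceil2\Gamma\sqrt k\rceil$, $\eta=2\Gamma/N$ and $\gamma_j=2\Gamma+(j-\frac12)\eta$ for $j=1,\dots,N$.
> 2. Run WGU at each cutoff $\gamma_j$, and let $A=\frac1N\sum_jH^{\gamma_j}$.
> 3. Let $h=\min(B,\Gamma)$, $\mu=\dfrac{\Gamma-h}{3\Gamma-h}$ and $F=h+\mu\,(A-h)$, coordinatewise.
> 4. Independently mark each $u\in\cup_iW_i$ *eligible* with probability $p_u=\min(1,A_u/w)$.
> 5. Output the eligible items with $F_u+\mathcal N(0,\sigma^2)>\rho$.

Step 4 is needed because one user can give tiny positive average weights to many more than $k$ items.

The cutoffs have mean $3\Gamma$, and Lemma 1 gives $G^\gamma\le(\gamma-B)_+$. Hence

$$h\le F\le A\le3\Gamma,\qquad0\le\mu\le\tfrac13,\qquad F=\Gamma-\mu\,(3\Gamma-A).\tag{6}$$

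The privacy proof rests on two lemmas. The first bounds the sensitivity of $F$.

**Lemma 4.** *Let $b$ be the parameter of the added user, and put $d=A'-A$ and $e_u=\max(b\,d_u,\ d_u^2/4)$. Then $\sum_ue_u\le1$ and $0\le F'_u-F_u\le\sqrt{e_u}$ for every $u$.*

*Proof.* For an integer $l\ge0$, the average $\frac1N\sum_j(G^{\gamma_j}-G^{\gamma_j-l\eta})$ splits into $l$ telescoping sums, each at most $4\Gamma/N=2\eta$. By (3) and Lemma 3(iii),

$$\sum_u(d_u-2l\eta)_+\le\frac1N\sum_j\|(v^{\gamma_j}-l\eta)_+\|_1 .$$

Let $t=0$ or $t\ge b$, and take $l=\lceil t/\eta\rceil$. Since $\eta\le w\le b$, we have $t\le l\eta\le2t$. Therefore

$$\sum_u4\,(d_u/4-t)_+\le\frac1N\sum_j\|(v^{\gamma_j}-t)_+\|_1 .$$

Only these values of $t$ appear in the identity

$$c_b(z)=bz+b(z-b)_++2\int_b^\infty(z-t)_+\,dt .$$

Combining the inequalities with these coefficients and using Lemma 1 gives $\sum_ue_u=\sum_u4\,c_b(d_u/4)\le1$.

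Now fix $u$ and drop the subscript. We have $\mu-\mu'=(1-\mu)(h'-h)/(3\Gamma-h')$, so (6) gives

$$F'-F=\mu\,d+(1-\mu)(h'-h)\,r,\qquad r=\frac{3\Gamma-A'}{3\Gamma-h'} .$$

This is nonnegative. If $u$ is outside the baseline of $x$, then $h'=h$ and $F'-F\le d/3\le\sqrt{e_u}$.

Otherwise $h'-h\le b$. Write $d=bz$, and let $s$ be the fraction of indices $j$ with $G'^{\gamma_j}>0$. At each such index, Lemma 3(i) gives $G^{\gamma_j}-G'^{\gamma_j}\ge b$. Thus $s\le\min(1,z)$.

We also have $G'^{\gamma_j}\le\gamma_j-h'$, and the largest $sN$ cutoffs have mean $4\Gamma-s\Gamma$. Since $h'\le\Gamma$,

$$r\le\frac{s\,(4\Gamma-s\Gamma-h')}{3\Gamma-h'}\le\frac{s(3-s)}2\le\sqrt s .$$

Hence $(F'-F)/b\le\mu z+(1-\mu)\min(1,\sqrt z)$.

For $z\le1$ this is at most $\sqrt z$. For $z\ge1$ it is at most $(z+2)/3$, which is at most $\sqrt z$ on $[1,4]$ and at most $z/2$ for $z\ge4$. In every case $F'-F\le b\max(\sqrt z,z/2)=\sqrt{e_u}$. $\square$

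The second lemma shows that the two values in (5) control the whole interval between them.

**Lemma 5.** *If $\delta\le1/10$ and $w\le z\le1+w/3$, then $\Phi((\rho-z)/\sigma)\ge(1-\delta/2)^{z^2}$.*

*Proof.* Let $\psi=-\ln\Phi$ and $s=(\rho-z)/\sigma$. The claim is that $\sqrt{\psi(s)}\le z\sqrt{-\ln(1-\delta/2)}$. It holds at both endpoints by (5), so it suffices to show that $\sqrt\psi$ is convex on this range of $s$.

On this range $\Phi(s)\ge0.95^{16/9}>0.9$, so $s>1.2$. Let $\varphi=\Phi'$ and $f=\varphi/\Phi$. Then $\psi'=-f$ and $\psi''=f(s+f)$. Mills' inequality gives $\psi\ge1-\Phi\ge\varphi s/(1+s^2)$. Thus

$$2\psi\psi''\ge\frac{2s^2}{1+s^2}\,\varphi f\ge\frac{\varphi f}{0.9}\ge f^2=(\psi')^2,$$

which is the condition for $\sqrt\psi$ to be convex. $\square$

**Theorem 2.** *AG is $(\varepsilon,\delta)$-DP for all $k\ge1$, $\Gamma\ge1$, $\varepsilon>0$ and $0<\delta\le1/10$.*

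*Proof.* Let $X(F,p)$ be the output of steps 4 and 5 for given weights and eligibility probabilities. Items absent from $D$ have $p_u=0$, so $\mathrm{AG}(D)=X(F,p)$ and $\mathrm{AG}(D')=X(F',p')$.

Couple the marks under $p$ and $p'$ monotonically. Item $u$ is then *newly eligible* with probability $a_u=p'_u-p_u$. Let $E$ be the event that some newly eligible item passes the threshold under the weights $F'$. We claim that $\Pr[E]\le\delta/2$.

Fix $u$ with $a=a_u>0$. Then $A_u\le w(1-a)<w$. Nonzero entries of $h$ are at least $w$, so $h_u=0$ and $F_u=A_u/3$. Also $a\le d_u/w$, so $aw^2\le e_u$. By Lemma 4,

$$\sqrt a\,F'_u\le\sqrt a\,\Big(\sqrt{e_u}+\frac{(1-a)w}3\Big)\le\sqrt{e_u}\,\Big(\sqrt a+\frac{1-a}3\Big)\le\sqrt{e_u}.$$

Thus $z=\max(w,F'_u)$ satisfies $az^2\le e_u$ and $z\le1+w/3$. By Lemma 5 and the weighted AM–GM inequality, the probability that $u$ does not cause $E$ is at least

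$$1-a+a(1-\delta/2)^{z^2}\ge(1-\delta/2)^{az^2}\ge(1-\delta/2)^{e_u}.$$

The items are independent and $\sum_ue_u\le1$, which proves the claim.

It follows that $X(F',p)$ and $X(F',p')$ are within total variation distance $\delta/2$. The same holds for $X(F,p)$ and $X(F,p')$, because $F\le F'$. For fixed eligibility probabilities, $X$ is a post-processing of the Gaussian mechanism, and $\|F'-F\|_2\le1$ by Lemma 4. For every event $O$, therefore,

$$\Pr[X(F',p')\in O]\le\Pr[X(F',p)\in O]+\tfrac\delta2\le e^\varepsilon\Pr[X(F,p)\in O]+\delta,$$

$$\Pr[X(F,p)\in O]\le\Pr[X(F,p')\in O]+\tfrac\delta2\le e^\varepsilon\Pr[X(F',p')\in O]+\delta.\qquad\square$$

**Theorem 3.** *On every dataset, every item $u$ satisfies*

$$F_u\ge L_u:=\max\Big\{\min(B_u,\Gamma),\ \tfrac14H^{4\Gamma}_u\Big\}.$$

*If $L_u\ge w$, then AG outputs $u$ with probability at least $\Phi((L_u-\rho)/\sigma)$.*

*Proof.* We have $F\ge h$ by (6). Averaging (2) with $R=4\Gamma$ gives $A\ge\frac34H^{4\Gamma}$, and (6) gives $F\ge\Gamma-(3\Gamma-A)/3=A/3$. If $L_u\ge w$, then $A_u\ge F_u\ge w$, so $u$ is always eligible. $\square$

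With the usual choice $\Gamma=\rho+\alpha\sigma$, every item that WGU saturates at cutoff $4\Gamma$ is output with probability at least $\Phi(\alpha)$. This holds however deep the item lies in its holders' lists.

### 3.4 Threshold Comparison

**Theorem 4.** *For $\delta\le1/10$, we have $\rho_W\le\rho\le\rho_W+1/(3\sqrt k)$. Moreover $\rho=\rho_W$ whenever $\theta(w)\ge\theta(1+w/3)$, which for fixed $\varepsilon,\delta$ holds for all large $k$.*

*Proof.* Lemma 5 says that $\theta(z)\le\rho$ on $[w,1]$, so $\rho_W\le\rho$. By (1), $\theta(w)\le\rho_W$ and $\theta(1+w/3)\le\theta(1)+w/3\le\rho_W+w/3$. Finally, $\theta(w)\to\infty$ as $k\to\infty$, while $\theta(1+w/3)$ stays bounded. $\square$

For example, $\varepsilon=3$, $\delta=e^{-10}$ and $k=100$ give $\sigma\approx1.33$, $\theta(w)\approx6.8$ and $\theta(1+w/3)\approx6.5$, so the thresholds coincide.

When they coincide, each item is either at least as likely to be output by AG as by `WEIGHTED` on the first $k$ items, or is output with probability at least $\Phi(\alpha)$. This is the form of guarantee proved for MAD. Ranking each list uniformly at random gives the same comparison with the sampled version of `WEIGHTED`.

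## 4 Knowledge Transfer

GW-KT (Carvalho, Wang, and Gondara 2022) ranks items by their counts in a public dataset. Let **AG-KT** be AG with this ranking, with ties broken by a fixed order on the universe.

**Corollary 2.** *Theorems 2 and 3 hold for AG-KT with any public dataset.*

*Proof.* The proofs require only that each user common to $D$ and $D'$ has the same list in both. A public ranking has this property. $\square$

A simpler way to combine a ranking with Gaussian noise is to keep each user's first $\Delta_0$ items and run an existing mechanism. Section 5.2 shows that this can fail for every $\Delta_0$.

## 5 Comparisons

Our comparisons are analytical, and we report no experiments.

### 5.1 Impact of a Fixed Cutoff

**Theorem 5.** *Let $k=q^6$ for an even integer $q\ge2$, and let $\Gamma\le\sqrt k$ be a positive integer. Consider WGU of width $k$, or $\ell_1$-descent on sets of at most $k$ items. In both cases the $\ell_2$ sensitivity of $H^\Gamma$ lies between $\frac14\sqrt\Gamma\,k^{1/4}$ and $\sqrt\Gamma\,k^{1/4}$.*

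*Proof.* Let $K=\sqrt k$ and $d=H'^{\Gamma}-H^\Gamma$. Lemma 3 with $t=0$ gives $\|d\|_1\le K$. Hence $\|d\|_2^2\le\|d\|_\infty\|d\|_1\le\Gamma K$.

Both lower bounds begin with users who hold the same $k$ *trigger* items. Each such user adds $1/K$ to every trigger. The extra user $x$ is one more of them, and comes next. Then come *relay* users, no two of whom share a trigger.

*WGU.* Use $\Gamma K-1$ initial users, so the triggers have gap $1/K$ in $D$ and $0$ in $D'$. A relay lists one trigger, then $k-1$ items of its own, then a *target*. It gives the target $0$ in $D$ and $1/K$ in $D'$. With $\Gamma K$ relays per target, there are enough triggers for $\lfloor K/\Gamma\rfloor\ge K/(2\Gamma)$ targets. Each has $d_u=\Gamma$, so $\|d\|_2^2\ge\Gamma K/2$.

*$\ell_1$-descent.* Use $\Gamma K-q^2$ initial users, so the triggers have gap $1/q$ in $D$ and $1/q-1/q^3$ in $D'$. A relay holds $q^2-1$ triggers and one target. In $D$ it gives each of them $1/q$. In $D'$, filling its triggers costs $(1-q^{-2})^3$, so the target receives

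$$\sqrt{1-(1-q^{-2})^3}\in\big[\,3/(2q),\ \sqrt3/q\,\big].$$

Use $\Gamma q/2$ relays per target. No target reaches the cutoff, and each has $d_u\ge\Gamma/4$. A target needs at most $\Gamma K/2$ triggers, so we can have $\lfloor2K/\Gamma\rfloor\ge K/\Gamma$ targets. Thus $\|d\|_2^2\ge\Gamma K/16$. $\square$

Calibrating noise to the worst-case sensitivity of a single run therefore costs a factor of order $\sqrt\Gamma\,k^{1/4}$. By Theorem 1, the histogram $2\bar H$ dominates that run and has sensitivity at most $2$.

### 5.2 Impact of Truncating Lists

Call a mechanism *truncating* if it cuts each list to $\Delta_0$ items, by uniform sampling or by keeping a prefix, and then applies Gaussian `COUNT`, `WEIGHTED`, `POLICY` or one-round MAD.

**Theorem 6.** *Let $k,r\ge1$ be integers and let $\Gamma\ge1$. There is a dataset of $n$ users, whose lists follow one common ranking, with at least $n\sqrt k/(10\Gamma)$ target items such that:*

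1. *AG gives every target the full weight $\Gamma$.*
2. *GW and GW-KT bring at most $n/\rho_{GW}$ items to their threshold $\rho_{GW}$.*
3. *For every $\Delta_0$, every truncating mechanism gives weight above $1/r$ to at most a $1/r$ fraction of the targets, in expectation.*

*Proof.* Put $m=\lceil4\Gamma\sqrt k\rceil$, $J=m^2r^2$, $s=k+J$ and $M=mr(r+1)s$. Take $\ell=\lceil rs/k\rceil$ disjoint blocks of $k$ *popular* items. The dataset starts with $m$ users per block, each holding only that block.

Next come $\ell$ groups of each type $j\in\{1,\dots,r\}$. A group has $m$ users and its own $k$ targets. A user of type $j$ lists the first $js$ popular items, then the group's targets, then $M$ items held by no one else. There are $kr\ell$ targets and $n\le2mr\ell$ users. Since $m\le5\Gamma\sqrt k$, the number of targets is as claimed.

At cutoff $4\Gamma$, the initial users saturate all popular items. Each later user then gives each of its targets at least $1/\sqrt k$, or fills it. All targets are therefore saturated, and Theorem 3 gives (1). Statement (2) holds because the histogram of GW has total weight at most $n$.

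For (3), suppose a user retains at least $J$ unshared items. In each listed mechanism these items receive equal weights with $\ell_2$ norm at most $1$, and the user contributes no more to a target than to one of them. For `POLICY`, this is because untouched items have the largest gap. For MAD, it is because a user's contributions are uniform apart from a cap, which unshared items never reach. So a target whose holders all retain $J$ unshared items has weight at most $m/\sqrt J=1/r$.

Under prefix truncation, users of type $j$ lose all their targets if $\Delta_0\le js$. They retain $J$ unshared items if $\Delta_0\ge(j+1)s$. At most one type escapes both cases.

Under uniform sampling, all group users retain $J$ unshared items if $\Delta_0\ge(r+1)s$. Otherwise a target survives in some list with probability at most $m(r+1)s/M=1/r$. $\square$

For fixed $\varepsilon,\delta,\alpha$, the cutoff $\Gamma=\rho+\alpha\sigma$ is $O(\sqrt{\log k})$. The gap between statements (1) and (2) thus grows as $\sqrt{k/\log k}$. Theorem 6 makes no claim about multi-round mechanisms such as DP-SIPS.

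## 6 Conclusion

Greedy updates can use the full Gaussian budget once the histogram is averaged over the cutoff. The same argument applies to every regular update, including $\ell_1$-descent. It yields a mechanism that follows item rankings, keeps whole lists, and has a weight guarantee for each item of each dataset.

AG has two practical costs: it makes $\lceil2\Gamma\sqrt k\rceil$ independent greedy runs, and its width $k$ must be chosen in advance. We do not claim that the factors $2$ and $4$ in Theorems 1 and 3 are optimal, and the gain on real corpora remains to be measured.
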